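\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{asp}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\fmix}{\mathbf{f}_{\mathrm{mix}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Knowledge Transfer from Any Initialization:\\
The Limit Predictor and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A student network can be fitted to labels while its hidden units are pulled, with strength $\lambda$, toward features supplied by a teacher. Panahi et al.\ showed that a two-layer student of large width $m$ then converges to a weighted average of the labels and the teacher's output. Their argument needs linearly independent inputs, a smooth activation, and initial features within $O(m^{-1/2})$ of the teacher's. We go beyond all three restrictions. For any number of samples, we show that the student performs ridge regression on the teacher's residual, with a kernel that is a weighted sum of projections, one per hidden unit. The error is $O(m^{-1/2})$, and this order is optimal. The weighted average is a special case and fails for dependent inputs. If the slope of the activation lies in $[\alpha,1]$ and the output weights have mean square $a$, our result holds from every initialization and at every width when $\lambda>a(1-\alpha)^2/(4\alpha)$. This threshold is exact. With random output weights, distant initializations are allowed for every $\lambda>0$, including for sigmoid and tanh units. We also treat ReLU students initialized at the teacher. The results hold for gradient descent with a constant step size.
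\end{abstract}

\section{Introduction}
A trained model can give a learner more than labels do. In distillation it supplies its outputs \cite{hinton}, in learning with privileged information it supplies side information during training \cite{vapnik}, and the two ideas admit a common formulation \cite{lopez}. A widely used variant asks the student to reproduce the teacher's hidden features \cite{fitnets}.

Most of the theory concerns the transfer of outputs. Phuong and Lampert \cite{phuong} treat linear classifiers, Ji and Zhu \cite{ji} linearized wide networks, and Borup and Andersen \cite{borup} kernel regression. More recently, Xie, Schmidt and Duchi \cite{xie} study generalized linear models and rank-one matrix approximation. Hong et al.\ \cite{hong} analyze the transfer of features, with theorems for linear students.

For nonlinear students, the closest work is that of Panahi, Rahbar, Bhattacharyya, Dubhashi and Haghir Chehreghani \cite{panahi}. They work in the kernel regime \cite{jacot,du}. Their main theorem says that gradient flow drives the student's outputs to a weighted average of the labels and the teacher's outputs, up to an error that vanishes with the width. We know of no later extension of this theorem.

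The theorem leaves two gaps. First, the student must already have the teacher's features at initialization, up to a vanishing error. Second, the proof needs the Gram matrix of \emph{each single unit} to be invertible. This excludes every dataset with more samples than input dimensions, and every ReLU unit that is inactive on some sample. Closing the first gap requires a global argument. A single strictly increasing neuron can be learned from any starting point \cite{oymak,yehudai}, but networks trained on labels alone can have bad local minima \cite{safran}, even with nearly linear activations \cite{yun}. The transfer objective lies between these two problems.

\medskip\noindent{\bf Contributions}: We keep the model and the objective of \cite{panahi} and prove the following.\\
i) We identify the limit predictor for any number of samples (Theorem~\ref{thm:limit}), with an error of the optimal order $m^{-1/2}$. Under the hypotheses of \cite{panahi} we recover their formula with no error term.\\
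ii) We find the exact regularization strength above which this conclusion is guaranteed from every initialization (Theorems~\ref{thm:limit} and~\ref{thm:sharp}). The weights may travel arbitrarily far.\\
iii) For every positive regularization strength, we enlarge the admissible initial distance from $O(m^{-1/2})$ to a constant. For random output weights and smooth activations with positive slope, any fixed distance is admissible.\\
iv) We treat ReLU students initialized at the teacher, with no rank condition. Their limit differs from the weighted average even for independent inputs.\\
v) We give a width-independent linear rate for gradient descent (Theorem~\ref{thm:speed}), and bound the label noise that the limit predictor absorbs.

\section{Problem Formulation and Assumptions}
The student is
\[
f(x)=\sum_{k=1}^m c_k\,\sigma(w_k^Tx),\qquad c_k=\frac{a_k}{\sqrt m},\qquad a=\sum_kc_k^2,
\]
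with trained weights $w_k\in\R^d$ and fixed output weights $a_k$. The activation $\sigma$ is Lipschitz, and $\sigma'$ is a fixed version of its derivative, defined everywhere. For ReLU we take $\sigma'(z)=1_{z>0}$. We call $\sigma$ \emph{smooth} if $\sigma'$ is Lipschitz.

Let $X\in\R^{n\times d}$ have the inputs $x_i^T$ as rows, and write
\[
F(w)=\sigma(Xw),\qquad J(w)=\diag(\sigma'(Xw))X,\qquad \f=\sum_kc_kF(w_k).
\]
Given labels $y\in\R^n$, teacher features $\phi_k\in\R^n$ and $\lambda>0$, the objective is
\[
\cL=\frac12\|y-\f\|^2+\frac\lambda2\sum_k\|\phi_k-F(w_k)\|^2 .
\]
Norms $\|\cdot\|$ are Euclidean or spectral. We index gradient descent (GD) with step $\eta$ by the times $t=0,\eta,2\eta,\dots$, and mark the next iterate by a plus sign:
\begin{equation}\label{eq:gd}
w_k^+=w_k-\eta J(w_k)^T\big[c_k(\f-y)+\lambda(F(w_k)-\phi_k)\big].
\end{equation}
\emph{Gradient flow} means any locally uniform limit of the interpolated GD trajectories as $\eta\to0$. For smooth $\sigma$ it is the unique solution of the usual differential equation.

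Components of $w_k$ orthogonal to all inputs never move and do not affect $\cL$. We discard them, so $X$ has rank $d\le n$ and smallest singular value $\varsigma>0$. \emph{The inputs are then linearly independent exactly when $n=d$.} By rescaling the weights, the targets, $\lambda$ and time, we also assume
\[
\|X\|\le1,\qquad |\sigma'|\le1,\qquad |a_k|\le1 .
\]

The assumptions refer to \emph{anchors} $u_1,\dots,u_m\in\R^d$. The main example is $\phi_k=F(u_k)$, where $u_k$ is the weight of a teacher unit. Put
\[
J_k=J(u_k),\qquad \xi_k=\phi_k-F(u_k),\qquad D=\max_k\|w_k(0)-u_k\| .
\]
Let $\omega_k(s)$ be the largest oscillation (supremum minus infimum) of $\sigma'$ on one of the $n$ intervals $[u_k^Tx_i-s,\,u_k^Tx_i+s]$.

\begin{asp}\label{as:teacher}
For some $R\ge1$, we have $\|y-\sum_kc_k\phi_k\|\le R$ and $\|\xi_k\|\le R/\sqrt m$ for all $k$.
\end{asp}
\begin{asp}\label{as:reg}
For some $\beta\ge1$, we have $\frac1m\sum_k\omega_k(s)\le\beta s$ for all $s\ge m^{-1/2}$.
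\end{asp}
\noindent For smooth $\sigma$ we always take $\beta$ to be at least twice the Lipschitz constant of $\sigma'$, which makes Assumption~\ref{as:reg} automatic. The last assumption is needed only where we say so.
\begin{asp}\label{as:unit}
For some $\mu,\rho>0$ and all $k$, we have $J_k^TJ_k\succeq\mu I_d$ and
\[
\ip{J(u_k+v)v}{F(u_k+v)-F(u_k)}\ge\mu\|v\|^2\qquad\text{whenever }\|v\|\le\rho .
\]
\end{asp}
\noindent Section~\ref{sec:elab} verifies these conditions for common activations and derives them from the hypotheses used in \cite{panahi}.

\section{Main Results on the Limit and the Dynamics}
\subsection{The Projection Kernel and Four Regimes}
{\bf Definitions}: Let $P_k$ be the orthogonal projection of $\R^n$ onto the column space of $J_k$. Define
\begin{equation}\label{eq:star}
K=\sum_kc_k^2P_k,\qquad b=\sum_kc_k\big(F(u_k)+P_k\xi_k\big),\qquad
\f_\star=b+K(K+\lambda I)^{-1}(y-b).
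\end{equation}
When $\phi_k=F(u_k)$, the vector $b=\sum_kc_k\phi_k$ is the prediction made from the teacher's features. Then $\f_\star$ adds to $b$ the ridge regression of the residual $y-b$ with kernel matrix $K$. In comparison, the limit in \cite[Theorem 1]{panahi} is, up to $o_m(1)$,
\begin{equation}\label{eq:mix}
\fmix=\frac1{a+\lambda}\Big(ay+\lambda\sum_kc_k\phi_k\Big).
\end{equation}

We consider four regimes, each with a rate $\gamma$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants.
\begin{itemize}
\item[(A)] \emph{Warm start.} Assumption~\ref{as:unit} holds, $D\le c$ and $m\ge CR^2$. Set $\gamma=\lambda\mu/2$.
\item[(B)] \emph{Arbitrary start.} We have $\alpha\le\sigma'\le1$ for some $\alpha>0$, and
\[
\lambda>\lambda_*:=a\,\frac{(1-\alpha)^2}{4\alpha}.
\]
The initialization and the width are arbitrary. Set $\mu=\alpha^2\varsigma^2$ and $\gamma=(\lambda-\lambda_*)\mu$.
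\item[(C)] \emph{Distant start with random output weights.} The activation is smooth and Assumption~\ref{as:unit} holds with $\rho\ge D$. Given $X$, the anchors and the initial weights, the $a_k$ are independent with mean zero. For some $\delta\in(0,1)$,
\[
m\ge(2+D)^{C(1+D)}\big(R^2+\log(1/\delta)\big).
\]
Set $\gamma=\lambda\mu/2$.
\item[(D)] \emph{ReLU with no rank condition.} The activation is ReLU, $D=0$ and $m\ge CR^2$. Let $\mu$ be the smallest positive eigenvalue among the matrices $\sum_{i\in\mathcal I}x_ix_i^T$, $\mathcal I\subseteq\{1,\dots,n\}$. Set $\gamma=\lambda\mu$.
\end{itemize}
The constants depend only on $(\lambda,\beta,\mu,\min\{\rho,1\})$ in (A) and (C), on $(\lambda,\beta,\mu,\gamma)$ in (B), and on $(\lambda,\beta,X)$ in (D). In (C), the conclusions hold with probability at least $1-\delta$, simultaneously for all $y$ and $\phi_k$ satisfying Assumption~\ref{as:teacher}. Thus the labels and the features may depend on the $a_k$.

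\subsection{Which predictor does the student reach?}
\begin{theorem}\label{thm:limit}
Suppose that Assumptions~\ref{as:teacher} and~\ref{as:reg} hold, together with any one of (A)--(D). Then GD with $\eta\le\gamma/(1+\lambda)^2$ and gradient flow both satisfy
\[
\limsup_{t\to\infty}\|\f(t)-\f_\star\|\le\frac{CR^2}{\sqrt m}.
\]
If moreover $\sigma$ is smooth and $m\ge CR^2$, then:
\begin{itemize}
\item[(i)] the weights converge to a stationary point of $\cL$;
\item[(ii)] in regime (B), this is the only stationary point, and it is the global minimizer;
\item[(iii)] if the inputs are linearly independent, then $\lim_{t\to\infty}\f(t)=\f_\star=\fmix$ exactly.
\end{itemize}
\end{theorem}

The theorem of \cite{panahi} is the case of regime (A) with smooth $\sigma$, $n=d$ and $D=0$.

\medskip\noindent{\bf The weighted average fails for dependent inputs:} Let $n>d$, $a>0$ and $\phi_k=F(u_k)$. Since $\tr K\le ad$, some eigenvalue of $K$ is at most $ad/n$. If $y-b$ is a corresponding unit eigenvector, then
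\[
\|\f_\star-\fmix\|\ge\frac a{a+\lambda}-\frac{ad}{ad+\lambda n}>0 .
\]
This gap does not shrink with the width.

\subsection{How strong must the regularization be?}
Neither the threshold in (B) nor the order of the error can be improved.
\begin{theorem}\label{thm:sharp}
(i) Let $\alpha\in(0,1)$, $a\in(0,1]$, $\sigma(z)=\max\{z,\alpha z\}$ and $0<\lambda\le\lambda_*$. For every even $m$ there are an instance with $n=2$, $d=1$, $R=\beta=\varsigma=1$ and an initialization such that
\[
\lim_{t\to\infty}\|\f(t)-\f_\star\|=\kappa\sqrt m,\qquad \kappa=\kappa(\alpha,a,\lambda)>0,
\]
for gradient flow and for GD with any $\eta\le1/(1+\lambda)$. If $\lambda<\lambda_*$, the weights converge to a strict local minimizer that is not global and attracts an open set of initializations. In that case the same happens for a smooth activation with $\alpha\le\sigma'\le1$ that does not depend on $m$.

(ii) For every $\lambda>0$ there are smooth instances of regime (A), with $R,\beta,\mu,\rho$ independent of $m$, for which $\lim_{t\to\infty}\|\f(t)-\f_\star\|\ge c/\sqrt m$ for all large $m$.
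\end{theorem}
Thus a leaky ReLU student is guaranteed to approach $\f_\star$ from every initialization, on every admissible instance, if and only if $\lambda>\lambda_*$.

\subsection{How many iterations are needed?}
Let $\dagger$ denote the pseudoinverse, and define
\begin{equation}\label{eq:vstar}
\pi=(K+\lambda I)^{-1}(y-b),\qquad v_k^\star=J_k^\dagger(\xi_k+c_k\pi).
\end{equation}
The function $f_\star(x)=\sum_kc_k[\sigma(u_k^Tx)+\sigma'(u_k^Tx)\,x^Tv_k^\star]$ extends $\f_\star$ to new inputs.
\begin{theorem}\label{thm:speed}
Under the hypotheses of the first assertion of Theorem~\ref{thm:limit}, at all times $t$,
\begin{equation}\label{eq:rate}
\|\f(t)-\f_\star\|\le C\big(R+\sqrt m\,D\big)e^{-\gamma t/4}+\frac{CR^2}{\sqrt m}.
\end{equation}
For smooth $\sigma$, the same bound holds for $\sup_{\|x\|\le1}|f(x,t)-f_\star(x)|$.
\end{theorem}
With the largest permitted step, the first term falls below the second after
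$O\big((1+\lambda)^2\gamma^{-2}\log(2m(1+D))\big)$ iterations. A distant start therefore costs only a logarithmic number of steps.

\subsection{Further Remarks}
{\bf ReLU with independent inputs:} Here $P_k$ is the diagonal matrix that marks the samples on which unit $k$ is active. So $K$ is diagonal, and
\[
(\f_\star)_i=\frac{K_{ii}y_i+\lambda b_i}{K_{ii}+\lambda},\qquad K_{ii}=\sum_{k:\,u_k^Tx_i>0}c_k^2 .
\]
If $a_k=\pm1$ and half of the units are active on $x_i$, the coefficient $a=1$ in \eqref{eq:mix} must be replaced by $1/2$.

\medskip\noindent{\bf The threshold comes from dependent inputs:} Let $n=d$ and let $\sigma$ be smooth with $\sigma'\ge\alpha>0$. A standard gradient-domination argument (compare \cite{oymak}) then applies for every $\lambda>0$. As a function of the features $F(w_k)$, the loss is a quadratic $Q$ with Hessian at least $\lambda I$, and its minimizer has output $\fmix$. Along gradient flow,
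\[
\dot Q\le-\alpha^2\varsigma^2\|\nabla Q\|^2\le-2\lambda\alpha^2\varsigma^2(Q-\min Q).
\]
Since $Q-\min Q\ge\frac12\|\f-\fmix\|^2$, the output converges to $\fmix$ from any start. By Theorem~\ref{thm:sharp}, one sample beyond the dimension can destroy global convergence.

\medskip\noindent{\bf Related kernels:} The tangent kernel is $\sum_kc_k^2J_kJ_k^T$. Penalizing the Euclidean distance from initialization leads to ridge regression with that kernel \cite{hu}. The feature penalty measures the displacement of unit $k$ through $J_k$, which replaces $J_kJ_k^T$ by $P_k$. The same kind of unit-by-unit whitening occurs in unit-wise natural gradient descent. Karakida and Osawa \cite{karakida} show that it gives an isotropic kernel for independent inputs, also with a factor $1/2$ for ReLU. Here it arises from plain GD.

\subsection{Implications for Generalization}
Let $\phi_k=F(u_k)$ and $y=\f^\circ+\varepsilon$. Suppose the noise $\varepsilon$ is independent of the teacher, with mean zero and covariance $\tau^2I$. Then
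\[
\f_\star-\f^\circ=\lambda(K+\lambda I)^{-1}(b-\f^\circ)+K(K+\lambda I)^{-1}\varepsilon .
\]
Using $z^2/(z+\lambda)^2\le z/(4\lambda)$ for $z\ge0$ and $\tr K\le ad$, we get the fixed-design risk bound
\[
\frac1n\E\|\f_\star-\f^\circ\|^2\le\frac1n\big\|\lambda(K+\lambda I)^{-1}(b-\f^\circ)\big\|^2+\frac{\tau^2ad}{4\lambda n}.
\]
The first term never exceeds the teacher's risk. The second involves $ad/\lambda$ effective parameters, although the student has $md$ weights. Formula \eqref{eq:mix} would instead give the variance $\tau^2a^2/(a+\lambda)^2$, which does not decay with $n$.

\section{Analysis and Main Ideas}
The analyses in \cite{du,panahi} follow the outputs or the features and show that the Gram matrices stay close to their initial values. From a distant start these matrices change substantially, and for $n>d$ the Gram matrices $J_kJ_k^T$ of the units are singular. We therefore follow the weights. We first show that \emph{every} unit reaches distance $O(m^{-1/2})$ from its anchor. Only then do we linearize, at the anchors.

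\subsection{Dynamics in Weight Space}
Put $v_k=w_k-u_k$ and $h_k=F(w_k)-F(u_k)$, so that $\|h_k\|\le\|v_k\|$. A bar denotes the signed average over units, as in $\bar h=\frac1m\sum_ka_kh_k$. For $V=(v_1,\dots,v_m)$ define
\[
|V|_1=\frac1m\sum_k\|v_k\|,\qquad |V|_2^2=\frac1m\sum_k\|v_k\|^2,\qquad |V|_\infty=\max_k\|v_k\|,
\]
and $\ip V{V'}=\frac1m\sum_kv_k^Tv_k'$. Then $|V|_1\le|V|_2\le|V|_\infty$, and the norms $|\cdot|_1$ and $|\cdot|_\infty$ are dual.

Let $g=y-\sum_kc_kF(u_k)$ and $\zeta_k=c_kg+\lambda\xi_k$. Assumption~\ref{as:teacher} gives $\|g\|\le2R$, $\|y-b\|\le2R$ and
\[
\|\zeta_k\|\le\nu:=(2+\lambda)R/\sqrt m .
\]
Since $\f-y=\sqrt m\,\bar h-g$, the update \eqref{eq:gd} reads
\begin{equation}\label{eq:split}
V^+=V-\eta(S+T)+\eta N,
\end{equation}
where
\begin{equation}\label{eq:STN}
S_k=\lambda J(w_k)^Th_k,\qquad T_k=a_kJ(w_k)^T\bar h,\qquad N_k=J(w_k)^T\zeta_k .
\end{equation}
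The term $S_k$ is the gradient of a single-neuron problem, and $N_k$ is a small forcing. The coupling $T$ can push the units away from their anchors. The number $\lambda_*$ is the strength at which $S$ overcomes the worst such push.

\subsection{The Linear System and Its Equilibrium}
Replacing $J(w_k)$ by $J_k$ and $h_k$ by $J_kv_k$ gives $V^+=V-\eta(AV-G)$, where
\[
(AV)_k=\lambda J_k^TJ_kv_k+a_kJ_k^T\,\overline{Jv},\qquad G_k=J_k^T\zeta_k .
\]
The operator $A$ is self-adjoint. The point $V^\star$ of \eqref{eq:vstar} satisfies $J_kv_k^\star=P_k(\xi_k+c_k\pi)$, so
\begin{equation}\label{eq:starout}
\sum_kc_kF(u_k)+\sqrt m\,\overline{Jv^\star}=b+K\pi=\f_\star=y-\lambda\pi .
\end{equation}
It is an equilibrium, because
\[
(AV^\star-G)_k=J_k^T\big[c_k(\f_\star-y)+\lambda(J_kv_k^\star-\xi_k)\big]
=\lambda J_k^T(P_k-I)(\xi_k+c_k\pi)=0 .
\]
In all four regimes $\|J_k^\dagger\|\le\mu^{-1/2}$. Together with $\|\pi\|\le2R/\lambda$, this gives $|V^\star|_\infty\le\nu/(\lambda\sqrt\mu)$.

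\section{Exactly Solvable Examples}
The two examples in this section prove Theorem~\ref{thm:sharp}. Both have $d=1$ and $x_1=-x_2=1/\sqrt2$, so $\|X\|=\varsigma=1$.

\subsection{A trap at and below the threshold}
Take $\sigma(z)=\max\{z,\alpha z\}$, $a_k=\sqrt a$, $u_k=(-1)^k\sqrt2$ and $\phi_k=F(u_k)$. Half of the features equal $e_+=(1,-\alpha)$, and the others equal $e_-=(-\alpha,1)$. Let
\[
y=b=\tfrac12\sqrt{am}\,(1-\alpha)(1,1).
\]
Then $\f_\star=y$, and Assumption~\ref{as:teacher} holds with $R=1$. Assumption~\ref{as:reg} holds with $\beta=1$, since $\omega_k\le1$ and $\omega_k(s)=0$ for $s<1$.

Consider the orthant $w_k=-z_ku_k$, $z_k>0$. There, a unit with target $e_\pm$ has feature $z_ke_\mp$. If all $z_k$ equal $z$, then $\f=zy$ and
\[
\frac{\partial\cL}{\partial z_k}
=\ip{e_\mp}{c_k(z-1)y+\lambda(ze_\mp-e_\pm)}
=2\alpha\lambda_*(z-1)+\lambda\big((1+\alpha^2)z+2\alpha\big)=\Gamma(z-z_0),
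\]
where
\[
\Gamma=2\alpha\lambda_*+\lambda(1+\alpha^2),\qquad z_0=2\alpha(\lambda_*-\lambda)/\Gamma\in[0,1).
\]
So the $z_k$ remain equal under GD, and $z^+=z-\frac12\eta\Gamma(z-z_0)$. We have $\Gamma/2\le\frac14+\lambda$, hence $\eta\Gamma/2<1$. From $z=1$, the iterates stay positive and converge to $z_0$, and so does the flow. Therefore
\[
\|\f(t)-\f_\star\|\to(1-z_0)(1-\alpha)\sqrt{am/2}.
\]

If $\lambda<\lambda_*$, the limit lies inside the orthant. There $\cL$ is quadratic in the weights, with Hessian eigenvalues in $[\lambda/2,1+\lambda]$. The limit is thus a strict local minimizer and attracts a ball. It is not global, because $\cL$ vanishes at the anchors. Finally, replace $\sigma'$ on $[-z_0/2,z_0/2]$ by the linear interpolation from $\alpha$ to $1$. This gives a smooth activation that agrees with $\sigma$ outside that interval, so the trajectory and the local minimizer are unchanged. This proves Theorem~\ref{thm:sharp}(i).

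\subsection{The finite-width error}
Take $\sigma(z)=\log\frac{1+e^z}2$, $a_k=1$, $u_k=w_k(0)=0$, $\phi_k=0$ and $y=(1,-1)$. For large $m$ this is an instance of (A), by Section~\ref{sec:elab}. The matrix $K$ is the projection onto the span of $y$, so $\f_\star=y/(1+\lambda)$. By symmetry all units share the value $z=w_kx_1$, and
\[
f(x_1)-f(x_2)=\sqrt m\,z,\qquad f(x_1)+f(x_2)=2\sqrt m\log\cosh(z/2).
\]
By Theorem~\ref{thm:limit}, the final value of $z$ satisfies $\sqrt m\,z\to2/(1+\lambda)$ as $m\to\infty$. The final value of $f(x_1)+f(x_2)$ is then asymptotic to $(1+\lambda)^{-2}m^{-1/2}$. The entries of $\f_\star$ sum to zero, which proves Theorem~\ref{thm:sharp}(ii).

\section{Proofs}
\subsection{Verifying the Assumptions}\label{sec:elab}
Let $\ell_k=J(w_k)v_k$. The $i$th entries of $\ell_k$ and $h_k$ have the form
\begin{equation}\label{eq:slopes}
\ell_{ki}=p\,x_i^Tv_k,\qquad h_{ki}=p'\,x_i^Tv_k .
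\end{equation}
Here $p=\sigma'(w_k^Tx_i)$, and $p'$ is the average of $\sigma'$ between $u_k^Tx_i$ and $w_k^Tx_i$ (take $p'=p$ if these points coincide). The inner product in Assumption~\ref{as:unit} is the sum over $i$ of $pp'(x_i^Tv_k)^2$.

\smallskip\noindent 1. If $\sigma'\ge\alpha>0$, Assumption~\ref{as:unit} holds for all $\rho$, with $\mu=\alpha^2\varsigma^2$. For sigmoid, tanh and softplus with $\|u_k\|\le U$, it holds for any finite $\rho$, with $\mu=\varsigma^2\min_{|z|\le U+\rho}\sigma'(z)^2$. For ReLU it holds if $\sum_{i:\,u_k^Tx_i>\rho}x_ix_i^T\succeq\mu I$ for all $k$.

\smallskip\noindent 2. If $\sigma$ is smooth and $J_k^TJ_k\succeq2\mu I$, it holds with $\rho=\mu/\beta$, since $|pp'-\sigma'(u_k^Tx_i)^2|\le\beta\rho$.

\smallskip\noindent 3. For ReLU and leaky ReLU, $\omega_k(s)$ is at most the indicator of $\min_i|u_k^Tx_i|\le s$. Suppose the anchors are i.i.d.\ and each $u_k^Tx_i$ has density at most $M$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, Assumption~\ref{as:reg} holds with probability at least $1-\delta$, with $\beta=1+2nM+\sqrt{\log(2/\delta)/2}$.

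\smallskip\noindent 4. Suppose the teacher's weights stayed within $R/\sqrt m$ of their initial values, as in kernel-regime training \cite{du}. Those initial values can serve as anchors, since $\xi_k$ absorbs the difference. The independence in item 3 and in regime (C) is then needed only at the teacher's initialization.

\smallskip\noindent 5. The hypotheses of \cite{panahi} include smoothness, $\|y-\sum_kc_k\phi_k\|=O(1)$ and $\|\phi_k-F(w_k(0))\|=O(m^{-1/2})$. (Their theorem statement has $O(1/m)$.) With $u_k=w_k(0)$, these give Assumptions~\ref{as:teacher} and~\ref{as:reg} and $D=0$. Their proof also treats the smallest eigenvalue $p_0$ of $\mathcal H\mathcal M$ as a positive constant. Here $\mathcal H$ is block diagonal with blocks $J_kJ_k^T$, and $\mathcal M$ has blocks $(c_kc_l+\lambda1_{k=l})I_n$. This product has the same spectrum as $\mathcal H^{1/2}\mathcal M\mathcal H^{1/2}\preceq(a+\lambda)\mathcal H$. Hence $J_kJ_k^T\succeq p_0(a+\lambda)^{-1}I_n$. This forces $n=d$ and, by item 2, gives Assumption~\ref{as:unit}. So regime (A) contains their setting.

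\subsection{Two Lemmas on Stability}
In every regime $\gamma\le\lambda\mu\le\lambda$. Until Section~\ref{sec:finish} we consider GD with $\eta\le\gamma/(1+\lambda)^2$, so $\eta\gamma\le\eta\lambda\le1$. Set $C_0=(1+2/\gamma)^2$. The first lemma turns contraction on average into a bound for each unit.

\begin{lemma}\label{lem:stab}
Consider any sequence of the form \eqref{eq:split}. Suppose that at all times before $t$, and for all $k$,
\[
\|S_k\|\le\lambda\|v_k\|,\quad v_k^TS_k\ge\gamma\|v_k\|^2,\quad \|T_k\|\le|V|_2,\quad
\ip V{S+T}\ge\gamma|V|_2^2,\quad |N|_\infty\le\epsilon .
\]
Then $|V(t)|_\infty\le C_0\big(e^{-\gamma t/4}|V(0)|_\infty+\epsilon\big)$.
\end{lemma}
\begin{proof}
Let $\theta=1-\eta\gamma/2\ge1/2$ and $D_0=|V(0)|_\infty$. Since $|S+T|_2\le(1+\lambda)|V|_2$,
\begin{equation}\label{eq:contract}
|V-\eta(S+T)|_2^2\le\big(1-2\eta\gamma+\eta^2(1+\lambda)^2\big)|V|_2^2\le\theta^2|V|_2^2 .
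\end{equation}
Thus $|V^+|_2\le\theta|V|_2+\eta\epsilon$, and $|V(j\eta)|_2\le\theta^jD_0+2\epsilon/\gamma$ for $j\eta\le t$. The same calculation for one unit gives $\|v_k-\eta S_k\|\le\theta\|v_k\|$. Hence $\|v_k^+\|\le\theta\|v_k\|+\eta(|V|_2+\epsilon)$. For $t=j\eta$, iteration yields
\[
\|v_k(t)\|\le(\theta^j+j\eta\theta^{j-1})D_0+\frac2\gamma\Big(1+\frac2\gamma\Big)\epsilon
\le(1+2t)e^{-\gamma t/2}D_0+C_0\epsilon .
\]
Finally, $(1+2t)e^{-\gamma t/4}\le1+4/\gamma\le C_0$.
\end{proof}

The lemma applies to the linear system on the subspace $\mathcal V=\prod_k\operatorname{range}(J_k^T)$, which contains $G$, $V^\star$ and the range of $A$. Take $S_k=\lambda J_k^TJ_kv_k$ and $T_k=a_kJ_k^T\overline{Jv}$. On $\mathcal V$ we have $v_k^TS_k\ge\lambda\mu\|v_k\|^2$ and $\ip VT=\|\overline{Jv}\|^2\ge0$. In regimes (A)--(C), $\mathcal V$ is the whole space. The lemma with $\epsilon=0$ then bounds the operator norm of $(I-\eta A)^j$ for $|\cdot|_\infty$. Since $A$ is self-adjoint, duality gives
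\begin{equation}\label{eq:dual}
|(I-\eta A)^jV|_1\le C_0e^{-\gamma j\eta/4}|V|_1\qquad\text{for all }V .
\end{equation}

For the nonlinear terms \eqref{eq:STN}, the bounds on $\|S_k\|$, $\|T_k\|$ and $|N|_\infty$ always hold, with $\epsilon=\nu$. The next lemma supplies the two lower bounds. Its first part is related to Strang's criterion for positivity of the symmetrized product of two positive matrices \cite{strang}; we prove it directly.

\begin{lemma}\label{lem:coercive}
The terms \eqref{eq:STN} satisfy $v_k^TS_k\ge\gamma\|v_k\|^2$ and $\ip V{S+T}\ge\gamma|V|_2^2$ in each of these cases:
\begin{itemize}
\item[(i)] in regime (B), for every $V$;
\item[(ii)] in regimes (A) and (C), for $|V|_\infty\le r_0:=\min\{1,\rho,\lambda\mu/\beta\}$, provided $r_0\ge m^{-1/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
In both cases $v_k^TS_k=\lambda\ip{\ell_k}{h_k}\ge\lambda\mu\|v_k\|^2$. Also,
\[
\ip VT=\ip{\bar\ell}{\bar h}\ge-\tfrac14\|\bar\ell-\bar h\|^2 .
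\]
(i) The slopes in \eqref{eq:slopes} lie in $[\alpha,1]$, so
\[
\frac{(p-p')^2}{pp'}=\frac p{p'}+\frac{p'}p-2\le\frac{(1-\alpha)^2}\alpha .
\]
With the Cauchy--Schwarz inequality, this gives
\[
\tfrac14\|\bar\ell-\bar h\|^2\le\frac a{4m}\sum_k\|\ell_k-h_k\|^2\le\frac{\lambda_*}m\sum_k\ip{\ell_k}{h_k}.
\]
Therefore $\ip V{S+T}\ge\frac{\lambda-\lambda_*}m\sum_k\ip{\ell_k}{h_k}\ge\gamma|V|_2^2$.

(ii) By \eqref{eq:slopes}, $\|\ell_k-h_k\|\le\omega_k(r_0)\|v_k\|$. Since $\omega_k\le2$, Assumption~\ref{as:reg} gives
\[
\|\bar\ell-\bar h\|^2\le\Big(\frac1m\sum_k\omega_k(r_0)^2\Big)|V|_2^2\le2\beta r_0|V|_2^2 .
\]
Therefore $\ip V{S+T}\ge(\lambda\mu-\beta r_0/2)|V|_2^2\ge\gamma|V|_2^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:speed} for GD in Regimes (A)--(C)}\label{sec:ABC}
\begin{lemma}\label{lem:local}
In regimes (A)--(C), $|V(t)|_\infty\le4C_0(De^{-\gamma t/4}+\nu)$ for all $t$.
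\end{lemma}
\begin{proof}
In regime (B) this follows at once from Lemmas~\ref{lem:stab} and~\ref{lem:coercive}(i).

In regime (A), let $r_1=r_0/(2C_0)$ and choose the constants so that $D\le r_1$ and $\nu\le r_1$. In particular $r_0\ge\nu\ge m^{-1/2}$. If $|V|_\infty\le r_0$ at all times before $t$, Lemmas~\ref{lem:stab} and~\ref{lem:coercive}(ii) give
\begin{equation}\label{eq:warm}
|V(t)|_\infty\le C_0(De^{-\gamma t/4}+\nu)\le r_0 .
\end{equation}
By induction, \eqref{eq:warm} holds for all $t$.

In regime (C), the width condition again ensures $\nu\le r_1$. We may assume $D>r_1$, since otherwise \eqref{eq:warm} applies. We compare the student with the uncoupled units
\[
\hat v_k^+=\hat v_k-\eta\hat S_k,\qquad \hat v_k(0)=v_k(0),
\]
where $\hat h_k=F(u_k+\hat v_k)-F(u_k)$ and $\hat S_k=\lambda J(u_k+\hat v_k)^T\hat h_k$. Given $X$, the anchors and the initial weights, these trajectories are deterministic. Since $D\le\rho$, Assumption~\ref{as:unit} and the one-unit calculation in Lemma~\ref{lem:stab} give $\|\hat v_k(t)\|\le De^{-\gamma t/2}$.

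Let $t_1$ be the first GD time with $De^{-\gamma t_1/2}\le r_1/2$. Then
\begin{equation}\label{eq:t1}
r_1e^{\gamma t_1/2}\le4D,\qquad\text{so}\qquad t_1\le C\log(2+D).
\end{equation}
Put $z(t)=\|\frac1m\sum_ka_k\hat h_k(t)\|$ and $Z=\eta\sum_{t<t_1}z(t)$. The $a_k$ are independent and centered, so $\E z(t)^2\le D^2/m$ and $\E Z\le t_1D/\sqrt m$. Changing one $a_k$ changes $Z$ by at most $2t_1D/m$. The bounded differences inequality \cite{mcdiarmid} therefore gives $\Pr(Z>\E Z+r)\le\exp(-mr^2/(2t_1^2D^2))$ for $r>0$. With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
Z\le t_1D\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt m .
\end{equation}
This event does not involve $y$ or the $\phi_k$.

Let $\Delta=|V-\hat V|_\infty$. The map $J$ is $\beta$-Lipschitz and $\|\hat h_k\|\le D$, so
\[
\|S_k-\hat S_k\|\le\lambda(1+\beta D)\Delta,\qquad \|T_k\|\le\|\bar h\|\le\Delta+z .
\]
With $L=1+\lambda(1+\beta D)$, we get $\Delta^+\le(1+\eta L)\Delta+\eta(z+\nu)$. Hence
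\[
\Delta(t)\le e^{Lt_1}(Z+t_1\nu)\le r_1/2\qquad(t\le t_1),
\]
where the last step uses \eqref{eq:t1}, \eqref{eq:event} and the width condition in (C).

For $t<t_1$ it follows that $|V(t)|_\infty\le2De^{-\gamma t/2}$. At time $t_1$ we have $|V(t_1)|_\infty\le r_1$, so we can restart \eqref{eq:warm} there. For $t\ge t_1$, this and \eqref{eq:t1} give
\[
|V(t)|_\infty\le C_0\big(r_1e^{-\gamma(t-t_1)/4}+\nu\big)\le C_0\big(4De^{-\gamma t/4}+\nu\big).\qedhere
\]
\end{proof}

We now linearize. Let $t_2$ be the first GD time with $De^{-\gamma t_2/4}\le\nu$, and let $s=8C_0\nu$. Then $s\ge m^{-1/2}$,
\begin{equation}\label{eq:t2}
\nu e^{\gamma t_2/4}\le\nu+2D,\qquad\text{and}\qquad |V(t)|_\infty\le s\quad\text{for }t\ge t_2 .
\end{equation}
With $q_k=h_k-J_kv_k$, the update \eqref{eq:split} is exactly
\begin{equation}\label{eq:lin}
V^+-V^\star=(I-\eta A)(V-V^\star)-\eta E(V),
\end{equation}
where
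\begin{equation}\label{eq:E}
E_k(V)=(J(w_k)-J_k)^T(a_k\bar h+\lambda h_k-\zeta_k)+J_k^T(a_k\bar q+\lambda q_k).
\end{equation}
If $|V|_\infty\le s$, then
\[
\|J(w_k)-J_k\|\le\omega_k(s),\qquad \|q_k\|\le\omega_k(s)s,\qquad
\|a_k\bar h+\lambda h_k-\zeta_k\|\le(2+\lambda)s .
\]
By Assumption~\ref{as:reg}, $\|\bar q\|\le\beta s^2$ and $|E(V)|_1\le(3+2\lambda)\beta s^2$. We use $|\cdot|_1$ here because a unit that crosses a kink can have an error of order $s$, while only a fraction $O(s)$ of the units can do so.

Iterating \eqref{eq:lin} from time $t_2$, and using \eqref{eq:dual} and \eqref{eq:t2}, we obtain
\[
|V(t)-V^\star|_1\le C\nu e^{-\gamma(t-t_2)/4}+C\nu^2\le C(\nu+D)e^{-\gamma t/4}+C\nu^2\qquad(t\ge t_2).
\]
By \eqref{eq:starout}, $\f-\f_\star=\sqrt m\,(\bar h-\overline{Jv^\star})$. For $t\ge t_2$ its norm is at most
\[
\sqrt m\,\big(|V-V^\star|_1+\beta s^2\big),
\]
which gives \eqref{eq:rate}. For $t<t_2$ we have $\nu<De^{-\gamma t/4}$, and its norm is at most
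\[
\sqrt m\,(|V|_\infty+|V^\star|_\infty)\le C\sqrt m\,De^{-\gamma t/4}.
\]
This proves \eqref{eq:rate} at all times.

For smooth $\sigma$ and $\|x\|\le1$, we have $|\sigma(w_k^Tx)-\sigma(u_k^Tx)-\sigma'(u_k^Tx)x^Tv_k|\le\beta\|v_k\|^2$. The last two displays therefore also bound $|f(x,t)-f_\star(x)|$ in their respective time ranges.\qed

\subsection{Proof of Theorem~\ref{thm:speed} for GD in Regime (D)}
Without a rank condition, the weights of a ReLU unit may drift in directions that the loss does not control. We show that its features nevertheless stay close to their initial values. We use Hoffman's theorem \cite{hoffman}: for every matrix $M$ there is a constant $H$ such that, for all $w$ and every nonempty polyhedron $\mathcal P=\{w':Mw'\le r\}$, we have $\dist(w,\mathcal P)^2\le H\|(Mw-r)_+\|^2$.

\begin{lemma}\label{lem:relu}
Let $\sigma$ be ReLU. There is a constant $C_X$, depending only on $X$, with the following property. Let $u\in\R^d$, $0<\kappa\le1$ and $\epsilon>0$. Start at $w=u$ and iterate
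\[
w^+=w-\kappa J(w)^T(h+e),\qquad h=F(w)-F(u),
\]
where $e$ may change at every step but satisfies $\|e\|\le\epsilon$. Then every iterate has $\|h\|\le C_X\epsilon$.
\end{lemma}
\begin{proof}
Let $H\ge1$ be a Hoffman constant for all of the finitely many systems that impose, for each $i$, either an equality or an upper bound on $x_i^Tw$. Put $B=2H(\sqrt n+1)$. One of the $n+1$ disjoint intervals $(B^j\epsilon,B^{j+1}\epsilon]$, $0\le j\le n$, contains none of the numbers $x_i^Tu$. Call it $(\tau,B\tau]$, and set
\[
\mathcal I=\{i:x_i^Tu>B\tau\},\qquad
\mathcal P=\{w:\ x_i^Tw=x_i^Tu\ \ (i\in\mathcal I),\quad x_i^Tw\le\sigma(x_i^Tu)\ \ (i\notin\mathcal I)\}.
\]
Then $u\in\mathcal P$, and $\sigma(x_i^Tu)\le\tau$ for $i\notin\mathcal I$. We show by induction that $\Delta=\dist(w,\mathcal P)\le B\tau$.

Suppose this holds at $w$, and let $w_{\mathcal P}$ be the nearest point of $\mathcal P$. For $i\in\mathcal I$ we have $x_i^Tw\ge x_i^Tu-\Delta>0$. Define
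\[
h_i'=h_i=x_i^T(w-u)\quad(i\in\mathcal I),\qquad
h_i'=(h_i)_+=\big(x_i^Tw-\sigma(x_i^Tu)\big)_+\quad(i\notin\mathcal I).
\]
Then $\|h-h'\|\le\sqrt n\,\tau$. The vector $h'$ lists the violations of the constraints of $\mathcal P$, so $\Delta^2\le H\|h'\|^2$. It is supported on samples with $x_i^Tw>0$, so $J(w)^Th'=X^Th'$. The constraints satisfied by $w_{\mathcal P}$ give
\[
\ip{X(w-w_{\mathcal P})}{h'}\ge\|h'\|^2,
\]
and in particular $\|h'\|\le\Delta$. Since $\kappa\le1$,
\[
\|w-w_{\mathcal P}-\kappa X^Th'\|^2\le\Delta^2-\kappa\|h'\|^2\le(1-\kappa/H)\Delta^2 .
\]
Adding the contributions of $h-h'$ and $e$, and using $\epsilon\le\tau$, we find
\[
\Delta^+\le\Big(1-\frac\kappa{2H}\Big)B\tau+\kappa(\sqrt n+1)\tau=B\tau .
\]
This closes the induction. Every iterate has $\|h\|\le(B+\sqrt n)\tau\le(B+\sqrt n)B^n\epsilon$.
\end{proof}

To prove \eqref{eq:rate} in regime (D), we introduce linear units driven by the true average $\bar h$:
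\[
\tilde v_k^+=\tilde v_k-\eta J_k^T(a_k\bar h+\lambda J_k\tilde v_k-\zeta_k),\qquad \tilde v_k(0)=0 .
\]
Here we put $q_k=h_k-J_k\tilde v_k$. The sequence $\tilde V$ stays in $\mathcal V$ and satisfies
\begin{equation}\label{eq:shadow}
\tilde V^+=\tilde V-\eta(A\tilde V-G)-\eta\,(a_kJ_k^T\bar q)_{k\le m}.
\end{equation}
Let $s_0=2C_0\nu$ and $C_1=4C_0^2\beta(1+2C_X/\lambda)$. The width condition ensures $C_1\nu\le1$. We claim that $\|\bar q(t)\|\le C_1\nu^2$ for all $t$.

Assume the claim at all times before $t$. At those times the forcing in \eqref{eq:shadow}, including $G$, is at most $2\nu$ in $|\cdot|_\infty$. Lemma~\ref{lem:stab} gives $|\tilde V|_\infty\le s_0$ up to and including time $t$. Each $\omega_k(s_0)$ is either $0$ or $1$.

If $\omega_k(s_0)=0$, then $J(u_k+v)=J_k$ and $F(u_k+v)-F(u_k)=J_kv$ for $\|v\|\le s_0$. So $v_k$ and $\tilde v_k$ obey the same recursion up to time $t$, and $q_k(t)=0$.

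The other units form a fraction at most $\beta s_0$. Before time $t$ we have $\|\bar h\|\le s_0+\nu$. Each unit therefore follows the iteration of Lemma~\ref{lem:relu}, with $\kappa=\eta\lambda$ and $e=(a_k\bar h-\zeta_k)/\lambda$, where $\|e\|\le2s_0/\lambda$. Hence $\|q_k(t)\|\le(1+2C_X/\lambda)s_0$. Averaging over all units gives
\[
\|\bar q(t)\|\le\beta(1+2C_X/\lambda)s_0^2=C_1\nu^2,
\]
which proves the claim.

Now subtract $V^\star$ in \eqref{eq:shadow} and apply Lemma~\ref{lem:stab} with $\epsilon=C_1\nu^2$. This gives $|\tilde V(t)-V^\star|_\infty\le C(\nu e^{-\gamma t/4}+\nu^2)$. By \eqref{eq:starout}, $\|\f-\f_\star\|\le\sqrt m\,(|\tilde V-V^\star|_\infty+\|\bar q\|)$, and \eqref{eq:rate} follows.\qed

\subsection{Gradient Flow and Proof of Theorem~\ref{thm:limit}}\label{sec:finish}
The constants above do not depend on $\eta$, and the outputs are continuous in the weights. So the bounds pass to gradient flow. In regime (C) the event \eqref{eq:event} depends on $\eta$. For a fixed sequence $\eta_j\to0$, the probability that infinitely many of these events occur is at least $1-\delta$, and we pass to the unique flow along that subsequence. This completes the proof of Theorem~\ref{thm:speed}. Letting $t\to\infty$ gives the first assertion of Theorem~\ref{thm:limit}.

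Now let $\sigma$ be smooth. Take $s$ and $t_2$ from Section~\ref{sec:ABC}, and put $\mathcal B=\{V:|V|_\infty\le s\}$.

(i) On $\mathcal B$ we have $\|J(w_k)-J_k\|\le\beta s$, so the map $v_k\mapsto h_k-J_kv_k$ is $\beta s$-Lipschitz. In the norm $|\cdot|_2$, the first term of \eqref{eq:E} is then Lipschitz on $\mathcal B$ with constant $(2+\lambda)\beta s+(1+\lambda)\beta s$. The second is Lipschitz with constant $(1+\lambda)\beta s$. For $m\ge CR^2$, the sum $(4+3\lambda)\beta s$ is at most $\gamma/4$.

By \eqref{eq:contract}, $I-\eta A$ has norm at most $1-\eta\gamma/2$ in $|\cdot|_2$. Hence the GD map \eqref{eq:lin} is $(1-\eta\gamma/4)$-Lipschitz on $\mathcal B$. The trajectory stays in $\mathcal B$ after time $t_2$, and its increment at that time is at most $\eta(2+\lambda)s$. Summing the increments gives
\[
|V(t')-V(t)|_2\le Cs\,e^{-\gamma(t-t_2)/4}\qquad(t'\ge t\ge t_2).
\]
This estimate also passes to the flow, since $t_2$ converges as $\eta\to0$. The weights therefore converge to a point of $\mathcal B$, which is stationary because $\nabla\cL$ is continuous.

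(ii) A stationary point is a constant GD trajectory. In regime (B), Lemma~\ref{lem:local} applies to every initialization, so every stationary point lies in $\mathcal B$. The GD map has at most one fixed point there. Finally, $\cL$ is coercive because $\|h_k\|\ge\alpha\varsigma\|v_k\|$. It has a global minimizer, which must be this point.

(iii) If $n=d$, each $J_k$ is square with smallest singular value at least $\sqrt\mu$. Thus $P_k=I$, $K=aI$ and $\f_\star=\fmix$. For $m\ge CR^2$ we have $\beta s<\sqrt\mu$, so $J(w_k)$ is invertible on $\mathcal B$. At the limit, stationarity gives
\[
c_k(\f-y)+\lambda(F(w_k)-\phi_k)=0\qquad\text{for all }k .
\]
Multiplying by $c_k$ and summing over $k$ yields $\f=\fmix$.\qed

\section{Conclusions}
In the regimes studied here, a student that matches its teacher's hidden features corrects the teacher by ridge regression with the projection kernel $K$. The weighted average of \cite{panahi} is the case $K=aI$. For slopes in $[\alpha,1]$, this description is guaranteed from every initialization exactly when $\lambda>a(1-\alpha)^2/(4\alpha)$.

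As in \cite{panahi}, the output layer is fixed and each teacher feature must be nearly realizable by one student unit. We have not optimized the width required in regime (C), and our constant in regime (D) is at least exponential in $n$. ReLU students that start far from the teacher are not covered.

\end{document}
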